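# Exact Latent Decoding through Multi-task Learning Can Require $2D+1$ Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reports correct probabilities for many classification tasks has to know something about the variables behind its data. Vafidis, Bhargava and Rangel showed that, under Gaussian noise, $D$ affine tasks with independent normals force an optimal classifier to encode the maximum likelihood estimate of a $D$-dimensional latent. Their derivation uses a flat prior. We determine how far this guarantee extends, for $D\ge2$, to priors with a continuous positive density on an open convex set. It holds if and only if the prior is Gaussian. For independent factors with piecewise $C^1$ densities, a single non-Gaussian factor raises the number of random affine tasks needed to guarantee exact decoding from $D$ to $2D+1$. This includes the uniform prior of the original problem, at every positive noise level. We also construct smooth positive priors, arbitrarily close to a Gaussian in total variation, for which no choice of $2D$ affine tasks suffices. Both lower bounds are sharp: for every prior in our class, almost every set of $2D+1$ affine tasks suffices.

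## 1 Introduction

Animals and machines act on hidden properties of the world that they observe only through noise. A representation that makes these properties explicit can be reused for new decisions, so it is natural to ask what forces an agent to build one. One answer is competence at many tasks (Johnston & Fusi, 2023).

Vafidis et al. (2025) made this answer quantitative. Their agent accumulates noisy observations of $x^*\in\mathbb R^D$ and reports the probability that $x^*$ lies in each of several half-spaces. Each probability reveals the distance from the sample mean to a boundary, and $D$ independent distances locate the sample mean.

The step from probability to distance uses the fact that evidence moves the posterior without changing its shape. This is true under the flat prior adopted in their Lemma B.1. It is false under the uniform prior on a cube, from which their problem draws $x^*$. Once the shape can change, two different bodies of evidence may produce the same answers. We find how many tasks it takes to rule this out.

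**Contributions.** For $D\ge2$, Gaussian noise, affine tasks, and priors with a continuous positive density on an open convex set, we prove the following.

- Gaussian priors are the only ones for which any $D$ tasks with independent normals determine the sample mean.
- If the factors are independent with piecewise $C^1$ densities, and one is non-Gaussian, then $2D$ random tasks fail to determine it with positive probability.
- For some smooth priors, **every** set of $2D$ tasks fails, even if it is designed with knowledge of the prior.
- Almost every set of $2D+1$ tasks succeeds, so neither lower bound can be raised.

The lower bounds concern exact decoding from the state that produces the agent's report. Appendix A discusses their scope.

### 1.1 Related work

Roeder et al. (2021) identify discriminatively trained representations up to linear maps, while Lachapelle et al. (2023) and Park et al. (2026) obtain disentanglement from task sparsity. Gutheil et al. (2026) give a counterpart of the theorem of Vafidis et al. for categorical factors, in a model whose logits are linear in the latent. We keep the evidence accumulation model of Vafidis et al., our closest predecessor, and ask what its exact posteriors reveal.

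The count $2D+1$ is familiar from embedding theory (Sauer et al., 1991). Sontag (2002) proved that $2r+1$ generic experiments identify $r$ parameters of an analytic response, and Amir et al. (2023) give a more general finite witness theorem. Sontag also showed that his bound is attained by a specially built response and fails for merely smooth ones. Our upper bound uses the covering argument of Sauer et al. In place of analyticity it uses a monotonicity property akin to the uniqueness of hyperplane cuts of separated measures (Bárány et al., 2008). Our main contribution is the lower bounds, where the responses must be posterior probabilities of half-spaces.

Barnes et al. (2024) characterize Gaussian priors by the linearity of optimal estimators. Our characterization assumes only that some decoder exists. Detecting non-Gaussianity through the zeros of an entire function goes back to Cramér (1936).

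## 2 Problem formulation

**Evidence accumulation:** Fix $D\ge2$, a noise level $\sigma>0$ and a reporting time $t\in\{1,2,\dots\}$. A latent $x^*$ is drawn from a density $\pi$. The agent sees $f(X(1)),\dots,f(X(t))$, where the $X(i)$ are independent $\mathcal N(x^*,\sigma^2I_D)$ given $x^*$, and $f$ is measurable and injective. Let $\mu$ be the mean of the $X(i)$. The posterior $P_\theta$ has density

$$
p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}\nu(x),\qquad \nu(x)=\pi(x)e^{-\lambda|x|^2/2},\qquad \lambda=t/\sigma^2,\quad\theta=\lambda\mu,
$$

where $\psi$ is the log normalizer.

**Priors and tasks:** A prior is *regular* if it is continuous and positive on an open convex set $\Omega$ and zero elsewhere. It has *independent factors* if, in addition, $\pi(x)=\prod_j\pi_j(x_j)$ and each $\pi_j$ is positive and $C^1$ on some open interval. Uniform, Laplace, Student and Gaussian factors all qualify.

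A *task* is a half-space $H=\{c\cdot x>b\}$, $c\neq0$, whose boundary meets $\Omega$. The terms "open" and "almost every" refer to the parameters $(c,b)$. *Random tasks* are drawn independently from a density that is positive on all tasks. An *optimal classifier* has a state $Z$ and a readout $g$ with

$$
g(Z)=\hat Y(\mu):=\big(P_{\lambda\mu}(H_i)\big)_{i=1}^{N_{\rm task}}.
$$

**Criterion for decodability:** A task set is *identifying* if $\hat Y$ is injective on $\mathbb R^D$. In that case every optimal classifier encodes $\mu$ in $Z$.

Otherwise, $Z=\operatorname{logit}\hat Y(\mu)$ with a sigmoid readout is an optimal classifier whose state does not determine $\mu$. A recurrent agent can realize it by keeping a running sum and overwriting it at time $t$. No continuous probe of this state equals $\mu$ even almost surely, because $\mu$ has an everywhere positive density. In particular, no linear probe does.

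## 3 Theoretical results

**Theorem 3.1 (Task Threshold Theorem).** *Let $\pi$ be regular and $D\ge2$, and fix any $\sigma>0$ and $t$.*

1. *Almost every set of $2D+1$ tasks is identifying.*
2. *All sets of $D$ tasks with linearly independent normals are identifying **if and only if $\pi$ is Gaussian**.*
3. *If $\pi$ has independent factors and **at least one is non-Gaussian**, there is a nonempty open set of $2D$-tuples of tasks, none of which is identifying.*

*Thus, for independent factors, the least number of random tasks that is identifying with probability one is $D$ if all factors are Gaussian, and $2D+1$ otherwise.*

*Proof.* Points 1, 2 and 3 are Theorems B.2, B.3 and B.10. For the last statement, deleting tasks preserves failure, and in the Gaussian case a set is identifying exactly when its normals span $\mathbb R^D$ (Theorem B.3). ∎

A confusion $\hat Y(\mu)=\hat Y(\mu')$ is a system of $N_{\rm task}$ equations in $2D$ unknowns. Under a Gaussian prior, the equations involve only the direction of $\mu-\mu'$, which has $D-1$ degrees of freedom. We show that one non-Gaussian factor makes all $2D$ unknowns matter.

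**Corollary 3.2 (Uniform prior).** *Let $\pi$ be uniform on $(-\frac12,\frac12)^D$, $D\ge2$. For every $\sigma,\varepsilon>0$ and $t$, there is a nonempty open set of $2D$-tuples of tasks with spanning normals, each giving identical outputs at two sample means inside the cube that are more than $\sqrt{D-1}-\varepsilon$ apart.*

The proof follows Theorem B.10. Theorem 3.1 of Vafidis et al. must therefore be read with the flat prior used in its derivation. Its exact decoding conclusion does not hold for the Bayes classifier under their uniform prior.

**Designed tasks.** For independent factors, $D$ axis-aligned tasks are identifying, since each output is strictly monotone in one coordinate of $\mu$. One might hope that careful design always saves tasks. It does not.

**Theorem 3.3 (Hard Prior Theorem).** *Fix $D\ge2$ and $\sigma>0$. Arbitrarily close in total variation to any probability density on $\mathbb R^D$, there is an everywhere positive $C^\infty$ prior with the following property. For every $t$ and **every** set of at most $2D$ tasks, there are pairs $\mu,\mu'$ with $\hat Y(\mu)=\hat Y(\mu')$ for which $|\mu-\mu'|$ is arbitrarily large and the posteriors are at total variation distance arbitrarily close to $1$.*

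*Proof.* See Appendix B.6. ∎

Together with Point 1, this shows that the size of the smallest identifying task set, maximized over regular priors, is exactly $2D+1$.

## 4 Discussion

### 4.1 Implications for representation learning

The linear scaling found by Vafidis et al. holds for every regular prior, but their rank condition is specific to Gaussians. Beyond that case, spanning the latent space does not ensure that a task set determines the evidence. This contrasts with independent component analysis, where non-Gaussianity is what makes factors identifiable (Comon, 1994).

### 4.2 Implications for neuroscience

Confidence reports can be viewed as measurements of an observer's accumulated evidence. If the observer is Bayesian with a known regular prior, exact reports at $2D+1$ random criteria determine that evidence. For some priors, no experimental design with fewer linear criteria does.

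## A Limitations and future directions

Our lower bounds describe what optimality at one reporting time forces. A trained network may retain more. Point 3 gives a positive probability of failure but does not estimate it. Its tasks may have nonzero offsets, and those of Corollary 3.2 are nearly parallel. The confusions in Theorem 3.3 occur far in the tails, so they do not imply a large average error. Discontinuous decoders that may fail on a null set can manage with $D+1$ random tasks (see the remark after Theorem B.2). Point 1 provides a decoder, but not a linear one. We do not know whether Point 3 holds for every non-Gaussian regular prior.

## B Theoretical Derivations

**High-level summary of proof.** Tilting a boundary changes the difference of two posterior probabilities monotonically, which gives Points 1 and 2 (B.1, B.2). A confusion persists under perturbation when a $2D\times2D$ Jacobian is invertible (B.3). For independent factors, we establish invertibility two factors at a time, using complex zeros of a Laplace transform (B.4, B.5). The hard prior is assembled from countably many distant pieces, each defeating an open set of normals (B.6).

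**Notation.** Primes mark the second member of a pair. Subscripts $\alpha,b,\zeta$ denote derivatives. The standard normal density and CDF are $\phi$ and $\Phi$.

### B.1 Tilting a Decision Boundary

Fix $\theta\ne\theta'$ and let $u(x)=(\theta'-\theta)\cdot x-\psi(\theta')+\psi(\theta)$. On $\Omega$, the difference $p_{\theta'}-p_\theta=(e^u-1)p_\theta$ has the sign of $u$, so $u$ takes both signs there. Identify a task with the affine function $a(x)=c\cdot x-b$, and put

$$G(a)=P_{\theta'}(a>0)-P_\theta(a>0).$$

This is continuous in $(\theta,\theta',a)$ for nonconstant $a$, and $G(u)=-G(-u)>0$.

**Lemma B.1.** *For $r>0$, we have $G(a+ru)-G(a)=\int_W|p_{\theta'}-p_\theta|$, where $W$ is the symmetric difference of $\{a>0\}$ and $\{a+ru>0\}$.*

*Proof.* Points that enter the half-space have $u>0$, and points that leave it have $u<0$. ∎

**Theorem B.2.** *For a regular prior, almost every set of $2D+1$ tasks is identifying.*

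*Proof.* Let $\mathcal K$ be a compact set of pairs with $\theta\ne\theta'$, and $\mathcal A$ a compact set of tasks. We claim that, uniformly over $\mathcal K$,

$$\operatorname{vol}\{a\in\mathcal A:|G(a)|\le\varepsilon\}=O(\varepsilon).\tag{1}$$

By compactness it suffices to work near one pair and one task $a_0$. If $G(a_0)\ne0$, continuity gives the claim.

Otherwise $a_0$ is not a multiple of $u$, so some $x_0\in\Omega$ has $a_0(x_0)=0\ne u(x_0)$. On a small ball about $x_0$, both $|u|$ and $|p_{\theta'}-p_\theta|$ are bounded below, uniformly over nearby pairs. If $a$ and $a+ru$ are close to $a_0$, then $W$ contains the intersection of this ball with a one-sided slab along $\{a=0\}$ of width proportional to $r$. Hence $G(a+ru)-G(a)\ge c_0r$ for a constant $c_0>0$. Fubini's theorem along lines in direction $u$ gives (1).

The function $G$ is Lipschitz on $\mathcal K$ uniformly in $a$, because $|\nabla_\theta P_\theta(H)|\le \mathbb E_\theta|x-\mathbb E_\theta x|$. Take an $\varepsilon$-net of $\mathcal K$ with $O(\varepsilon^{-2D})$ points. If $2D+1$ tasks in $\mathcal A$ confuse a pair in $\mathcal K$, they all have $|G|=O(\varepsilon)$ at one net point. By (1), such tuples have volume $O(\varepsilon^{-2D}\varepsilon^{2D+1})$, which tends to zero. Countably many choices of $\mathcal K$ and $\mathcal A$ cover all cases. ∎

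*Remark.* Fixing $\theta$ and covering only $\theta'$ takes $O(\varepsilon^{-D})$ points. By Fubini's theorem, for almost every set of $D+1$ tasks, almost every $\mu$ is then confused with no other point. This parallels Barański et al. (2020).

### B.2 When Spanning Is Enough

**Theorem B.3.** *Under a Gaussian prior, a task set is identifying exactly when its normals span $\mathbb R^D$. Under any other regular prior, some $D$ tasks with independent normals are not identifying.*

*Proof.* Under a Gaussian prior, the posterior is $\mathcal N(m,\Sigma)$, with $\Sigma$ fixed and $m$ an invertible affine function of $\mu$. Each output is a strictly increasing function of $c_i\cdot m$, which proves the first statement.

Now suppose that any $D$ tasks with independent normals are identifying. Fix $\theta\ne\theta'$. The normals of the tasks with $G=0$ do not span $\mathbb R^D$, so they are all orthogonal to some $w\ne0$.

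Let $\Gamma=\Omega\cap\{u=0\}$. If $a$ takes both signs on $\Gamma$, every $a+ru$ is a task, and $G(a+ru)\to\pm G(u)$ as $r\to\pm\infty$. Thus some $r$ satisfies

$$G(a+ru)=0,\qquad(\nabla a+r\nabla u)\cdot w=0.\tag{2}$$

If $\nabla u\cdot w=0$, then $a(x)=w\cdot(x-x_0)$ with $x_0\in\Gamma$ contradicts (2). Hence $\nabla u\cdot w\ne0$.

Let $\xi\perp w$ be nonzero. It is not parallel to $\nabla u$, so $J=\{\xi\cdot x:x\in\Gamma\}$ is an open interval. For $b\in J$, equation (2) forces $r=0$, giving $G(\xi\cdot x-b)=0$. By continuity this also holds at any finite endpoint of $J$.

The part of $\Omega$ beyond such an endpoint is convex and misses $\Gamma$. On it, $p_{\theta'}-p_\theta$ has one strict sign and integral zero, so it is empty. Therefore $\xi\cdot x$ has the same law under $P_\theta$ and $P_{\theta'}$.

Equality of means shows that $w$ is parallel to $\nabla\psi(\theta')-\nabla\psi(\theta)$, which is nonzero by strict convexity. Equality of variances then gives

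$$\nabla^2\psi(\theta')[\xi,\xi]=\nabla^2\psi(\theta)[\xi,\xi]\quad\text{whenever}\quad\xi\perp\nabla\psi(\theta')-\nabla\psi(\theta).$$

Put $\theta'=\theta+\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\to0$. We get $\nabla^3\psi(\theta)[v,\xi,\xi]=0$ whenever $\nabla^2\psi(\theta)[v,\xi]=0$. So the cubic form $\nabla^3\psi(\theta)[\xi,\xi,\xi]$ is constant on the ellipsoid $\nabla^2\psi(\theta)[\xi,\xi]=1$, which is connected since $D\ge2$. Being odd, it vanishes. Thus $\psi$ is quadratic, and $\nu$ and $\pi$ are Gaussian. ∎

### B.3 Persistence of Confusions

**Lemma B.4.** *Let $G$ be a $C^1$ map from a neighborhood of $0\in\mathbb R^n$ to $\mathbb R^n$, with $G(0)=0$ and invertible Jacobian $J$ at $0$. For every small $r>0$ there is $\varepsilon_0>0$ such that any continuous $\tilde G$ within $\varepsilon_0$ of $G$ on the closed $r$-ball has a zero in that ball.*

*Proof.* For small $r$ we have $|z-J^{-1}G(z)|\le r/2$ on the ball. If $\|J^{-1}\|\varepsilon_0\le r/2$, then $z\mapsto z-J^{-1}\tilde G(z)$ maps the ball into itself. Apply Brouwer's theorem. ∎

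Call $H$ *tied* at $(\theta,\theta')$ if $P_\theta(H)=P_{\theta'}(H)$. Its *gradient* is the row $(\nabla_\theta P_\theta(H),\nabla_{\theta'}P_{\theta'}(H))\in\mathbb R^{2D}$.

**Corollary B.5.** *If $\theta\ne\theta'$ and the gradients of tied tasks span $\mathbb R^{2D}$, then for any neighborhood of $(\theta,\theta')$ there is a nonempty open set of $2D$-tuples of tasks, each confusing a pair in that neighborhood.*

*Proof.* Choose $2D$ tied tasks with independent gradients and apply Lemma B.4 to their output differences. These depend continuously on the tasks, uniformly on compact sets of pairs. ∎

### B.4 A Single Non-Gaussian Factor

For independent factors the posterior is a product, so a task involving two coordinates depends only on those coordinates of $\theta$. Consider one factor with parameter $\alpha$, and drop its index. Put

$$L(\alpha)=\int e^{\alpha x}\nu(x)\,dx,\qquad m=L_\alpha/L.$$

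The posterior mean $m$ is strictly increasing on $\mathbb R$. Since $|e^{\alpha x}\nu(x)|\le e^{|\alpha|^2/(2\lambda)}\pi(x)$, the function $L$ is entire of order at most two, as is the same integral over any half-line.

**Lemma B.6.** *If the factor is non-Gaussian, $L$ has at least two distinct complex zeros. At each zero, $m$ has a simple pole with positive integer residue.*

*Proof.* If $L$ had no zeros, Hadamard's factorization theorem would make $\log L$ quadratic and the factor Gaussian. As $L>0$ on $\mathbb R$, its zeros are non-real and come in conjugate pairs. The residue of $m$ is the multiplicity of the zero. ∎

Let $I$ be an open interval on which $\nu$ is positive and $C^1$. Write $p(\alpha,b)$ for the posterior density and $S(\alpha,b)$ for the posterior probability of exceeding $b$. For $b\in I$, define

$$s=S_\alpha=\int_b^\infty(x-m)p(\alpha,x)\,dx>0,\qquad y=b-m,\qquad\tau=\frac sp,\qquad k=\frac{\tau p_b}{p},\qquad w=\frac{s_\alpha}{s}.$$

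We have $p_\alpha=yp$ and $s_b=-yp$, and consequently

$$k=-y-\tau_b,\qquad \nu_b/\nu=k/\tau-\alpha.\tag{3}$$

For a Gaussian factor, $k$ and $w$ are multiples of $y$. Every other factor behaves differently.

**Lemma B.7.** *For a non-Gaussian factor there are $b_1,\dots,b_4\in I$ such that the matrix with rows $(1,y,k,w)(\alpha,b_i)$ is invertible for all real $\alpha$ outside a discrete set.*

*Proof.* **Step 1: for some real $\alpha$, $k$ is not affine in $b$.** Otherwise (3) gives $\tau=q_2(\alpha)b^2+q_1(\alpha)b+q_0(\alpha)$, with coefficients real-analytic on $\mathbb R$. By (3), $\nu_b/\nu$ agrees on $I$ with a rational function of $b$. Its limit $\ell$ at infinity does not depend on $\alpha$.

If $q_2(\alpha)\ne0$, then $\ell=-\alpha$. This can happen for at most one $\alpha$, so $q_2\equiv0$. If $q_1\not\equiv0$, then $(\alpha+\ell)q_1(\alpha)=-1$ on an interval, hence on $\mathbb R$, which fails at $\alpha=-\ell$. So $\tau=q_0(\alpha)$, and $\nu_b/\nu=-(b-m(\alpha))/q_0(\alpha)-\alpha$. This makes $q_0$ constant and $m$ affine, contradicting Lemma B.6.

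**Step 2: dependence would confine certain zeros.** Define

$$F(\alpha,b)=L^2s=\int_b^\infty(xL-L_\alpha)e^{\alpha x}\nu(x)\,dx.$$

It is entire in $\alpha$ of order at most two, and positive for real $\alpha$. Moreover,

$$w=\frac{F_\alpha}{F}-2m,\qquad k=\frac{F\,(\alpha+\nu_b/\nu)}{L\,e^{\alpha b}\nu(b)}.$$

By Step 1, choose $b_1,b_2,b_3$ so that the meromorphic function $\Delta(\alpha)=\det(1,b_i,k(\alpha,b_i))_{i\le3}$ is not identically zero. The determinant in the lemma is also meromorphic. It suffices to refute the assumption that it vanishes identically for every $b_4=b\in I$.

Column operations turn its rows into $(1,b_i,k,F_\alpha/F)$. Let $E$ be the closed discrete set of zeros of $L$, $\Delta$ and $F(\cdot,b_i)$ for $i\le3$. Expanding along the last column shows that $(F_\alpha/F)(\cdot,b)$ is holomorphic off $E$. Thus all zeros of $F(\cdot,b)$ lie in $E$, for every $b\in I$.

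**Step 3: this is impossible.** By the argument principle, the multiplicity of $F(\cdot,b)$ at each point of $E$ is continuous in $b$, hence constant. So $F(\cdot,b)/F(\cdot,b_1)$ is entire, zero-free and of order at most two. It is therefore the exponential of a polynomial of degree at most two. Taking logarithms for real $\alpha$ and differentiating in $b$ shows that $F_b/F$ is a polynomial in $\alpha$ of degree at most two. This polynomial is nonzero, because

$$F_b=-(b-m(\alpha))L(\alpha)e^{\alpha b}\nu(b).$$

Take $b\in I$ outside the countable set $m(E)$. Every complex solution of $m(\alpha)=b$ lies off $E$, and so is a root of that polynomial. Hence $m$ takes uncountably many values at most twice. By Picard's theorem $m$ is rational, and its degree is at most two. It has two finite poles by Lemma B.6, so it has the same finite limit at $+\infty$ and $-\infty$. This contradicts strict monotonicity. ∎

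### B.5 Pairs of Factors

Let factor $j$ have parameters $\beta\ne\beta'$. Denote its posterior variances by $v,v'$ and its third cumulants by $\kappa,\kappa'$. Put

$$d=m_j(\beta')-m_j(\beta)\ne0,\qquad \mathcal T(\beta,\beta')=\frac d2\Big(\frac\kappa v+\frac{\kappa'}{v'}\Big)-(v'-v).$$

**Lemma B.8.** *Let factor $1$ be non-Gaussian, let $\alpha$ be a value at which the matrix of Lemma B.7 is invertible, and let $j\ne1$. For all small $\delta>0$, there are four tasks involving only $x_1,x_j$ that are tied at $(\theta_1,\theta_1',\theta_j,\theta_j')=(\alpha,\alpha+\delta,\beta,\beta')$ and whose $4\times4$ gradient matrix satisfies the following.*

1. *The columns for $\theta_j$ and $\theta_j'$ are independent.*
2. *If $\mathcal T(\beta,\beta')\ne0$, the matrix is invertible.*

*If factor $j$ is non-Gaussian, then $\mathcal T\ne0$ on a dense set.*

*Proof.* Let $U=x_j-m_j(\beta)$, with the centering held fixed when we differentiate. For $b\in\{b_1,\dots,b_4\}$ consider the task $\{x_1+\gamma U>b\}$. Its two probabilities are

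$$P=\mathbb E_\beta S(\alpha,b-\gamma U),\qquad P'=\mathbb E_{\beta'}S(\alpha+\delta,b-\gamma U).$$

Near $(\alpha,b)$, $S$ is $C^2$ and $s=S_\alpha$ is $C^1$. Both are bounded in their second argument, locally uniformly in the first, and $U$ has all moments. Dominated convergence therefore lets us take expectations of their Taylor expansions. Uniformly for $\gamma=O(\delta)$,

$$P'-P=\delta s+\gamma dp+\tfrac12\delta^2s_\alpha+\delta\gamma dyp-\tfrac12\gamma^2(v'-v+d^2)p_b+o(\delta^2).$$

The intermediate value theorem gives a tied task with $\gamma=-\delta\tau/d+O(\delta^2)$. Set $z=-\gamma d/(\delta\tau)$. Dividing the equation $P'-P=0$ by $\delta s$ gives

$$z=1+\delta\Big(\frac w2-y-\frac{v'-v+d^2}{2d^2}k\Big)+o(\delta).$$

The derivatives in $\theta_1,\theta_1'$ are expectations of $s$. Those in $\theta_j,\theta_j'$ are covariances of $U$ with $S$:

$$\partial_{\theta_j}P=\gamma vp-\tfrac12\gamma^2\kappa p_b+o(\delta^2),$$

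$$\partial_{\theta_j'}P'=\gamma v'p+\delta\gamma v'yp-\tfrac12\gamma^2(\kappa'+2dv')p_b+o(\delta^2).$$

Divide each row of the gradient matrix by its value of $s$. Multiply the last two columns by $-d/(\delta v)$ and $-d/(\delta v')$. Up to $o(\delta)$, the columns become

$$A_1=1,\qquad A_2=1+\delta(w-y),\qquad A_3=z+\frac{\delta\kappa}{2dv}k,\qquad A_4=z+\delta y+\delta\Big(1+\frac{\kappa'}{2dv'}\Big)k.$$

As $\delta\to0$, each $A_i$ tends to $1$. For a constant $e$ independent of $b$,

$$\frac{A_2-A_1}\delta\to w-y,\qquad\frac{A_4-A_3}\delta\to y+ek,\qquad\frac{A_3+A_4-A_1-A_2}\delta\to\frac{\mathcal T}{d^2}k.$$

Both claims now follow from Lemma B.7.

Finally, write the variance as a function $V$ of the mean, so that $dV/dm=\kappa/v$. Then $\mathcal T$ is the error of the trapezoid rule for $dV/dm$. If $\mathcal T\equiv0$, differentiating twice in one endpoint gives $d^3V/dm^3=0$.

Morris (1982) proved that a natural exponential family with such a variance function is, up to an affine map, normal, Poisson, binomial, negative binomial, gamma or generalized hyperbolic secant. Only the normal has both a density and all exponential moments. So for a non-Gaussian factor, the real-analytic function $\mathcal T$ is nonzero on a dense set. ∎

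When only one factor is non-Gaussian, we instead place boundaries in the tails of the Gaussian factors.

**Lemma B.9.** *Let factor $j$ be non-Gaussian. There are $\theta_j=\beta>\beta'=\theta_j'$ such that, for each Gaussian factor $i$ and suitable $\theta_i,\theta_i'$, four tied tasks involving only $x_i,x_j$ have independent gradients.*

*Proof.* Let $L,m$ belong to factor $j$. Take a zero $z_0$ of $L$, and choose $\beta>\beta'$ with $L(z_0-\beta+\beta')\ne0$. For $\zeta>0$ define

$$K(\zeta)=\log\frac{L(\beta+\zeta)L(\beta')}{L(\beta)L(\beta'+\zeta)},\qquad M(\zeta)=m(\beta+\zeta)-m(\beta),\qquad M'(\zeta)=m(\beta'+\zeta)-m(\beta').$$

Since $K_\zeta=m(\beta+\zeta)-m(\beta'+\zeta)>0$ and $K(0)=0$, we have $K>0$.

After affine changes of $x_i$ and $\theta_i$, the posterior of $x_i$ is $\mathcal N(\alpha,1)$. Compare $\alpha=0$ with $\alpha=\delta$ on the task $\{x_i+\zeta x_j/b>b\}$, where $b=r/\delta$ and $r>0$. Its probability is $\Phi(-b)\,\mathbb E R(W)$, where

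$$W=b\alpha+\zeta x_j,\qquad R(h)=\frac{\Phi(h/b-b)}{\Phi(-b)}.$$

As $b\to\infty$, $R(h)\to e^h$. Log-concavity of $\Phi$ and the bounds $b\le\phi(b)/\Phi(-b)\le2b$ for $b\ge1$ give $R(h)\le e^h+e^{2h}$. The identity $\phi(x)=\int_{-\infty}^x\Phi-x\Phi(x)$ gives

$$\frac{b\,[\phi(h/b-b)-b\Phi(h/b-b)]}{\Phi(-b)}=\int_{-\infty}^hR-hR(h)\longrightarrow(1-h)e^h.\tag{4}$$

All the limits below follow by dominated convergence. Note that $b\alpha$ is $0$ for the first posterior and $r$ for the second.

As $\delta\to0$, $P'/P\to e^{r-K(\zeta)}$. The intermediate value theorem therefore gives tied tasks with $r\to K(\zeta)$. Along these tasks, (4) yields

$$b(\partial_\alpha\log P-b)\to1-\zeta m(\beta+\zeta),\qquad b(\partial_\alpha\log P'-b)\to1-K-\zeta m(\beta'+\zeta).$$

Consequently,

$$\delta\,\partial_\alpha\log P\to K,\qquad\frac{\partial_\alpha\log P-\partial_\alpha\log P'}{\delta}\to1-\frac{\zeta K_\zeta}K,\qquad\partial_\beta\log P\to M,\qquad\partial_{\beta'}\log P'\to M'.$$

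Because $P=P'$, taking logarithms only rescales each gradient row. It remains to show that the four limiting functions are linearly independent. Four suitable values of $\zeta$ and a small $\delta$ then prove the lemma.

A linear relation with coefficients $a_1,\dots,a_4$ reads

$$a_1K^2+(a_2+a_3M+a_4M')K-a_2\zeta K_\zeta=0.$$

The functions $M,M',K_\zeta$ are meromorphic on $\mathbb C$. At $z_0-\beta$, both $M$ and $K_\zeta$ have a pole with nonzero residue, while $M'$ is regular. Continuing the relation repeatedly around this point shifts $K$ by infinitely many different constants and leaves the coefficients unchanged. So all coefficients of this quadratic in $K$ vanish. Thus $a_1=a_2=0$ and $a_3M+a_4M'=0$. The pole forces $a_3=0$, and then $a_4=0$. ∎

**Theorem B.10.** *If $\pi$ has independent factors, not all Gaussian, then a nonempty open set of $2D$-tuples of tasks is non-identifying.*

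*Proof.* By Corollary B.5, it suffices to find a pair $\theta\ne\theta'$ for which any vector orthogonal to all tied gradients is zero.

Suppose factors $1$ and $2$ are non-Gaussian. Choose $\alpha$ as in Lemma B.8, and $\beta_j\ne\beta_j'$ for $j\ge2$, with $\mathcal T(\beta_2,\beta_2')\ne0$. Apply that lemma to every $j\ge2$ with one common small $\delta$. The tasks for $j=2$ force the vector's four entries for factors $1$ and $2$ to vanish. The tasks for each $j\ge3$ then force its two entries for factor $j$ to vanish.

If exactly one factor is non-Gaussian, pair it with each of the others using Lemma B.9. Each pair forces its four entries to vanish. ∎

*Proof of Corollary 3.2.* All uniform factors are non-Gaussian, so the first case applies. The admissible $\alpha,\beta_j,\beta_j'$ are dense. Choose them in $(-\lambda/2,\lambda/2)$, with $\alpha$ near $0$, each $\beta_j$ near $-\lambda/2$ and each $\beta_j'$ near $\lambda/2$. Take $\delta$ and the neighborhood in Corollary B.5 small. Finally, intersect the resulting set with the open dense set of tuples whose normals span $\mathbb R^D$. ∎

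### B.6 A Prior That Defeats Every Set of $2D$ Tasks

Seen from far away, every boundary passes through the origin. Parallel boundaries merge in this limit, so we separate them by taking derivatives in the offset.

A *pattern* consists of pairwise non-parallel unit vectors $c_1,\dots,c_q$ and positive integers $n_1,\dots,n_q$ with sum $2D$. For $\rho\in C_c^\infty(\mathbb R^D)$, put

$$Q_\rho(c,b)=\int_{c\cdot x>b}\rho,\qquad T_{a,j}(\rho)=\partial_b^jQ_\rho(c_a,0)\quad(1\le a\le q,\ 0\le j<n_a).$$

This defines $T(\rho)\in\mathbb R^{2D}$. The derivative $\partial_b^jQ_\rho=Q_{(c\cdot\nabla)^j\rho}$ is jointly continuous in $(c,b)$. For a density $\rho$, let $\rho^\eta$ be the density proportional to $e^{\eta\cdot x}\rho$.

**Lemma B.11.** *For every pattern there are a unit vector $e$ and smooth probability densities $\rho,\rho'$, compactly supported in $\{1<e\cdot x<2\}$ and $\{4<e\cdot x<5\}$ respectively, such that*

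$$G(\eta,\eta')=T(\rho^\eta)-T(\rho'^{\,\eta'})$$

*vanishes at $0$ and has an invertible Jacobian there.*

*Proof.* **Step 1: matching the values.** Choose $e$ parallel to no $c_a$. On $\{e\cdot x=3/2\}$ choose $z_0,\dots,z_q$ such that $c_a\cdot z_l=0$ exactly when $l=a$. Let $\varphi$ be a smooth radial density, positive exactly on the open ball of radius $r<1/2$. Take $r$ smaller than every nonzero $|c_a\cdot z_l|$, and set

$$\rho_0=\frac1{q+1}\sum_l\varphi(\cdot-z_l),\qquad\rho_0'=\frac1{q+1}\sum_l\varphi(\cdot-3z_l).$$

Relative to each hyperplane $c_a^\perp$, every bump has either moved parallel to it or stayed strictly on one side. Hence $T(\rho_0)=T(\rho_0')$.

**Step 2: moving the Jacobian.** The first half of row $(a,j)$ of the Jacobian is

$$T_{a,j}(x\rho)-T_{a,j}(\rho)\int x\rho.\tag{5}$$

The second half is minus the same expression for $\rho'$. Let $V_{a,0}=\mathbb R^D$, and $V_{a,j}=c_a^\perp$ for $j\ge1$. Consider the functionals

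$$\int\chi,\qquad\int x_i\chi,\qquad T_{a,j}(\chi),\qquad T_{a,j}((v\cdot x)\chi),$$

where $v$ runs through a basis of $V_{a,j}$. We claim they are linearly independent on $C_c^\infty(\{\rho_0>0\})$.

On the ball about $z_a$, $a\ge1$, put $h=c_a\cdot x$. A linear combination of the functionals is a distribution

$$\ell+\ell_0\mathbf 1_{h>0}+\sum_{j\ge1}\ell_j\,\delta_0^{(j-1)}(h),$$

where $\delta_0$ is the Dirac mass. All the $\ell$'s are affine, and those with $j\ge1$ depend only on the coordinates in $c_a^\perp$. Functionals with other indices $a$ contribute only to $\ell$. If the distribution vanishes, the two sides of the hyperplane give $\ell=\ell_0=0$, and then every $\ell_j=0$. So all coefficients with index $a$ vanish. This holds for each $a$, and the coefficients of $\int\chi$ and $\int x_i\chi$ then vanish too.

We can therefore impose $\int\chi=0$, $\int x\chi=0$ and $T(\chi)=0$, while prescribing the last group of functionals freely. For $j\ge1$, these constraints also give

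$$T_{a,j}((c_a\cdot x)\chi)=(j-1)T_{a,j-1}(\chi)=0.$$

Add such perturbations to $\rho_0$ and $\rho_0'$, taken from finite-dimensional spaces that realize all prescriptions. They preserve $G(0)=0$. They move row $(a,j)$ by an arbitrary vector of $V_{a,j}\times V_{a,j}$, independently of the other rows.

**Step 3: choosing independent rows.** Each row ranges over an affine space whose linear span has dimension at least $2D-2$. For $j=0$ the dimension is $2D$, and if $q\ge2$ there are two such rows.

If $q=1$, row $(1,1)$ has a span of dimension at least $2D-1$. Indeed, by (5), its component along $(c_1,0)$ is $-T_{1,1}(\rho_0)\,c_1\cdot z_0/2$, and $T_{1,1}(\rho_0)<0$.

In either case we can order the rows so that the $i$th span has dimension at least $i$. Choose each row outside the span of its predecessors. The determinant is thus a nonzero polynomial in the perturbations. It is nonzero for some arbitrarily small perturbation, which keeps both densities nonnegative. ∎

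*Proof of Theorem 3.3.* **Step 1: countably many pairs suffice.** For a pattern and its pair $(\rho,\rho')$, take $r\le1$ and $\varepsilon_0$ from Lemma B.4. Keeping the pair and the multiplicities fixed, $G$ changes by less than $\varepsilon_0/2$ on the $r$-ball as the normals vary in some open neighborhood. Say that the pair *covers* these patterns.

For each list of multiplicities, the patterns form a separable metric space. So countably many pairs cover all patterns. List all combinations of one such pair and one time $t$, with each combination occurring infinitely often.

**Step 2: building the prior.** Start with a smooth compactly supported density within $\varepsilon$ of the target in $L^1$. We add nonnegative terms in stages, writing $\Pi$ for the running sum.

At stage $n$, take the $n$th combination, with its vector $e$ and $\lambda=t/\sigma^2$. Choose $R\ge n$ such that $\Pi$ is supported in $\{|x|<R\}$. Write $\rho_R(x)=R^{-D}\rho(x/R)$, and set

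$$\omega(x)=e^{\Lambda(e\cdot x-R)-\lambda|x|^2/2},\qquad\omega'(x)=e^{\Lambda'(e\cdot x-3R)-\lambda|x|^2/2}.$$

Add three terms in order: $\rho_R/\omega$, then $\rho_R'/\omega'$, then a small smooth compactly supported function that is positive on $\{|x|\le n\}$. We require $\Lambda'\ge\Lambda+n$, and that each term have $L^1$ and $C^n$ norms below $\varepsilon2^{-n}$. From the moment the corresponding term is added, and through all later stages, we also maintain

$$\int(\Pi\omega-\rho_R)e^{|x|}\,dx<e^{-R},\qquad\int(\Pi\omega'-\rho_R')e^{|x|}\,dx<e^{-R}.\tag{6}$$

These requirements can be met. As $\Lambda\to\infty$, $\omega$ tends uniformly to zero on the existing support, where $e\cdot x<R$. At the same time, $\rho_R/\omega$ tends to zero with all derivatives, because its fixed compact support lies in $\{e\cdot x>R\}$. A large $\Lambda$ thus gives the new inequality and preserves the finitely many earlier ones.

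The same argument applies to $\Lambda'$, since the support so far lies in $\{e\cdot x<2R\}$ and that of $\rho_R'$ lies in $\{e\cdot x>4R\}$. The third term is simply taken small enough.

The limit $\Pi$ is smooth, positive and within $4\varepsilon$ of the target in $L^1$. By monotone convergence it satisfies every instance of (6) with weak inequality. Normalize it to obtain $\pi$.

**Step 3: finding confusions.** Fix $t$ and at most $2D$ tasks. Complementing tasks and deleting duplicates does not change which pairs are confused, and adding tasks only removes confusions. We may therefore assume the tasks are $\{c_a\cdot x>b_{a,j}\}$ for some pattern, with $b_{a,0},\dots,b_{a,n_a-1}$ distinct.

Fix a pair covering this pattern, and consider the infinitely many stages that use it with time $t$. For $(\eta,\eta')$ in its $r$-ball, put

$$\theta=\Lambda e+\eta/R,\qquad\theta'=\Lambda'e+\eta'/R.$$

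The posterior $P_\theta$ is proportional to $\Pi\omega\,e^{\eta\cdot x/R}$. By (6), it is within $O(e^{-R})$ of $(\rho^\eta)_R$ in total variation. The same holds for $P_{\theta'}$ and $(\rho'^{\,\eta'})_R$. The constants do not depend on the stage. Hence, uniformly in $b,\eta,\eta'$,

$$\Delta_a(b):=P_\theta(c_a\cdot x>Rb)-P_{\theta'}(c_a\cdot x>Rb)=Q_{\rho^\eta}(c_a,b)-Q_{\rho'^{\,\eta'}}(c_a,b)+O(e^{-R}).$$

Let $\tilde G_{a,j}(\eta,\eta')$ be $j!$ times the divided difference of $\Delta_a$ at the nodes $b_{a,0}/R,\dots,b_{a,j}/R$. The error term contributes $O(R^je^{-R})$. By the mean value theorem for divided differences, the main term contributes its $j$th derivative at a point within $O(1/R)$ of zero. Thus $\tilde G$ converges uniformly on the ball to the map $G$ of the given pattern.

By Step 1 and Lemma B.4, $\tilde G$ has a zero at every sufficiently late such stage. At that zero, Newton's interpolation formula gives $\Delta_a(b_{a,j}/R)=0$ for all $a,j$. So all $2D$ outputs agree.

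Finally, $|\mu-\mu'|=|\theta-\theta'|/\lambda\ge(n-2)/\lambda\to\infty$. The two posteriors put mass $1-O(e^{-R})$ on the disjoint sets $\{e\cdot x<2R\}$ and $\{e\cdot x>4R\}$, so their total variation distance tends to $1$. ∎
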